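\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\DeclareMathOperator{\Int}{int}

\title{Marital Stability With Costly Divorce Settlements:\\ A Revealed Preference Characterization\\ and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Freer and Surana characterize marital stability with committed couples when transfers at divorce are either impossible or frictionless. We extend both characterizations to couple-specific consent rules and settlement sets. A settlement set may be generated by any finite union of compact sets and polyhedra that creates no money, and utilities need only be strictly increasing. We then classify the complexity of the test when couples are either non-committed or committed with a fixed settlement set whose polyhedra are rational. The test is polynomial if money moves one for one after a fixed fee. In every other case it is NP-hard, even with one private and one public good. In particular, the path consistency condition of Freer and Surana is NP-complete. With $n_c$ committed couples it can be tested in time $2^{O(n_c\log n_c)}$ times a polynomial, and the order of this exponent is optimal under the Exponential Time Hypothesis.
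\end{abstract}

\section{Introduction}

Surveys record what a household buys, but seldom how the spouses divide it. The marriage market restricts this division, because a spouse who receives too little can look for another partner \citep{becker}. \citet{cddv,cddvb} turned this observation into a revealed preference test that needs one observation per household. Their test assumes that anyone may divorce at will.

\citet{fs} allow some couples to be committed, so that divorce needs the agreement of both spouses. They prove two characterizations. If ex-spouses cannot pay each other, stability is equivalent to \emph{path consistency}. If they can pay any amount at no cost, it is equivalent to \emph{path monotonicity}. The first condition is implemented with binary variables and the second by a linear program. Many divorce rules fall outside these two cases. Enforceable payments may be capped, part of a payment may be lost to taxes or lawyers, and only one of the spouses may need the other's consent.

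This paper gives one characterization for all of these rules (Theorem~\ref{thm:char}). Each couple has its own consent rule and its own set of feasible settlements. We require the set to be generated by finitely many compact sets and polyhedra and to create no money. It need not be convex. The two theorems of Freer and Surana are special cases. Our condition is necessary for all strictly increasing utilities, concave or not, and is sufficient for rationalization by concave ones.

We next determine which settlement sets lead to a tractable test (Theorem~\ref{thm:dich}). Suppose that couples are either non-committed or committed with a fixed settlement set, whose polyhedra are rational. If money moves one for one after a fixed fee, linear programming suffices. For \emph{every} other set the test is NP-hard with one private and one public good. With two private goods it is even NP-hard to tell whether the share of a given non-committed spouse is unrestricted or almost point identified. We also determine the complexity of path consistency itself (Theorem~\ref{thm:pc}). It is NP-complete, and under the Exponential Time Hypothesis, enumerating rankings of the committed couples is optimal up to the constant in the exponent. These are worst-case results. Under common prices and additive incomes, the test reduces to pairwise inequalities, apart from ties (Corollary~\ref{cor:add}).

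Several earlier papers are related. \citet{fschildren} study prescribed child support under unilateral divorce. \citet{gkw} and \citet{wolansky} describe imperfect transfers by feasible sets, and the latter also studies conditions that lie between pairwise stability and cyclical monotonicity. Their sets concern utility within a match, while ours concern money between former spouses whose utilities are unknown. NP-completeness is known for collective rationality tests that use repeated observations of a household \citep{nobibon} and for rationalizing several matchings at once \citep{ku}. We know of no earlier hardness result for the tests of Freer and Surana.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:rp} states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:impl} the algorithms on which some of them draw.

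\section{Stable Marriage with Divorce Settlements}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Marriage Market.}
There are $n$ married couples, labelled $1,\dots,n$. The label $0$ stands for having no partner, and $V=\{0,1,\dots,n\}$. Household $(i,j)$ consists of the husband of couple $i$ and the wife of couple $j$. Thus $(i,0)$ is a single man and $(0,j)$ is a single woman.

\paragraph{Consumption, Incomes and Prices.}
There are $k\ge1$ private goods and $K\ge1$ public goods. Household $(i,j)$ has income $y_{ij}>0$ and faces prices $p_{ij}\in\R^k_{++}$ and $P_{ij}\in\R^K_{++}$. Couple $i$ buys private goods $q_i\in\R^k_+$ and public goods $Q_i\in\R^K_+$, with $p_{ii}q_i+P_{ii}Q_i=y_{ii}$. A \emph{split} $x=(x_i)$, where $0\le x_i\le q_i$, gives $x_i$ to the husband and $q_i-x_i$ to the wife. We set $q_0=x_0=0$ and $Q_0=0$.

\paragraph{Preferences.}
Each individual has a utility function over own private consumption and household public consumption. It is strictly increasing in every good.

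\paragraph{Settlements.}
A \emph{settlement} $s=(s^m,s^w)\in\R^2$ lists the net amounts that the husband and the wife receive when they agree to divorce. Its \emph{loss} is $\ell(s)=-s^m-s^w$.

\begin{defn}
A {\bf settlement set} is a set $T=T^\circ-\R^2_+$, where $T^\circ$ is a nonempty finite union of compact sets and closed convex polyhedra on which $\ell\ge0$. Let $\kappa=\min_T\ell$. The set is {\bf Coasean} if $T=\{s:\ell(s)\ge\kappa\}$.
\end{defn}

\noindent
The set $T$ is closed and the minimum is attained. Money can be discarded but not created. Under a Coasean set, a couple pays the fee $\kappa$ and then moves money freely. Some examples follow.
\begin{center}
\begin{tabular}{ll}
\hline
Rule & $T^\circ$\\
\hline
No transfers & $\{(0,0)\}$\\
Frictionless transfers & $\{(-t,t):t\in\R\}$\\
Cap $c\ge0$ & $\{(-t,t):|t|\le c\}$\\
A fraction $\theta\in[0,1]$ arrives & $\{(-t,\theta t),(\theta t,-t):t\ge0\}$\\
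Only the husband can pay & $\{(-t,t):t\ge0\}$\\
Any transfer costs $f>0$ & $\{(0,0)\}\cup\{s:\ell(s)=f\}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Consent.}
Couple $i$ has a settlement set $T_i$ and exit payments $\mu_i,\omega_i\in\R\cup\{-\infty\}$. The husband receives $\mu_i$ if he leaves without his wife's consent, and the wife receives $\omega_i$ if she leaves without his. The value $-\infty$ means that consent is required. If both values are finite, we assume $(\mu_i,\omega_i)\in T_i$.

A couple is \emph{committed} if $\mu_i=\omega_i=-\infty$. It is \emph{non-committed} if $\mu_i=\omega_i=0$ and $T_i=-\R^2_+$. We treat $0$ as non-committed. Other values describe one-sided consent and mandatory alimony.

\subsection{Core}

\paragraph{Permissible Coalition.}
A coalition is a set of individuals arranged into households of one person, or of one man and one woman. It is \emph{permissible} if every member whose spouse is not a member has a finite exit payment. Such a member receives that payment. If both spouses of couple $i$ are members and they separate, they choose a settlement in $T_i$. Spouses who stay together receive nothing. The payments to the members of a household are added to its income.

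\paragraph{Blocking Coalition.}
A permissible coalition \emph{blocks} if, for some choice of settlements, its households can afford bundles that make all members weakly better off and one member strictly better off.

\begin{defn}
The observed marriages and consumption, with split $x$, are in the {\bf core} if no permissible coalition blocks.
\end{defn}

\section{Revealed Preferences}\label{sec:rp}

\subsection{Set-up}

\paragraph{Data and Rationalization.}
A data set $\gD$ contains all prices and incomes, the bundles $(q_i,Q_i)$, and the rules $(T_i,\mu_i,\omega_i)$. Utilities and the split are unobserved. We call $\gD$ a \emph{$T$-data set} if every couple is either non-committed or committed with settlement set $T$.

\begin{defn}
The {\bf identified set} $X(\gD)$ consists of the splits that are in the core for some strictly increasing utilities. The data set is {\bf rationalizable} if $X(\gD)\ne\emptyset$.
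\end{defn}

\paragraph{Graph Representation.}
As in \citet{fs}, a household $(i,j)$ with $i\ne j$ is a directed edge on $V$. Given $x$, its weight is
\[
a_{ij}=p_{ij}(x_i+q_j-x_j)+P_{ij}(Q_i\vee Q_j)-y_{ij},
\]
where $\vee$ is the coordinatewise maximum.\footnote{This way of valuing public goods appears under unilateral divorce in \citet{cdsv}.} This is the extra income that the household needs to give each member at least his or her present bundle. The edge is \emph{mixed} if $i,j\ne0$ and $Q_i\ne Q_j$.

\emph{Lindahl prices} are vectors $P^m_{ij},P^w_{ij}\in\R^K_{++}$ with sum $P_{ij}$, for $i,j\neq0$. They define the weights
\[
b_{ij}=p_{ij}(x_i+q_j-x_j)+P^m_{ij}Q_i+P^w_{ij}Q_j-y_{ij}
\]
used by Freer and Surana. We put $b_{ij}=a_{ij}$ if $i=0$ or $j=0$.

A \emph{path} is a sequence $\rho=(i_0,\dots,i_L)$ of distinct vertices with $L\ge1$, except that $i_L=i_0$ is allowed if $L\ge2$. In that case it is a \emph{cycle}. A \emph{plan} for $\rho$ consists of settlements $(s^m_r,s^w_r)\in T_{i_r}$ for $0<r<L$ and real numbers $s^m_0,s^w_L$ such that
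\[
(s^m_0,s^w_L)\in T_{i_0}\ \text{ if $\rho$ is a cycle},\qquad (s^m_0,s^w_L)=(\mu_{i_0},\omega_{i_L})\ \text{ otherwise}.
\]
A path is \emph{permissible} if it has a plan. The $r$th edge $(i_{r-1},i_r)$ receives the \emph{net payment} $\tau_r=s^m_{r-1}+s^w_r$. We write $a_r$ and $b_r$ for its weights, and call $\tau_r-a_r$ its \emph{slack}.

\subsection{Revealed Preference Conditions}

If a household's slack is nonnegative, it can match the present consumption of its members. If the slack is positive or the edge is mixed, one of them can have strictly more. This leads to the following condition.

\begin{defn}
A path is {\bf revealed blocking} if it has a plan in which all slacks are nonnegative and some edge is mixed or has positive slack. A split satisfies {\bf settlement consistency} if no path is revealed blocking.
\end{defn}

\begin{thm}\label{thm:char}
For every data set $\gD$ and split $x$, the following are equivalent.
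\begin{itemize}
\item[(i)] $x\in X(\gD)$.
\item[(ii)] $x$ is in the core for some continuous, concave and strictly increasing utilities.
\item[(iii)] $x$ satisfies settlement consistency.
\item[(iv)] There are Lindahl prices such that no path has a plan with $\tau_r\ge b_r$ for all $r$ and $\tau_r>b_r$ for some $r$.
\end{itemize}
If every $T_i$ is a convex polyhedron, they are also equivalent to:
\begin{itemize}
\item[(v)] There are Lindahl prices such that every permissible path has multipliers $\lambda_1,\dots,\lambda_L>0$ with $\sum_r\lambda_rb_r\ge\sum_r\lambda_r\tau_r$ for all of its plans.
\end{itemize}
\end{thm}

\paragraph{Remarks.}
First, in a $T$-data set the permissible paths are the cycles and the paths with two non-committed ends. Without transfers, (iv) forbids a permissible path whose weights are all nonpositive and not all zero. This is path consistency. With frictionless transfers, (iv) is equivalent to the absence of a permissible path of negative total weight. This is path monotonicity.\footnote{A path of negative total weight can be cut at its non-committed vertices, and one piece has negative weight. So it does not matter whether non-committed couples may also make transfers.} Theorems 1 and 2 of \citet{fs} follow, and their necessity parts hold without continuity or concavity.\footnote{We read their monotonicity assumption as strict, in line with their strictly positive Lindahl prices. Theorem~\ref{thm:char} and its proof are unchanged if some households, such as the single ones, are deleted from both the model and the graph.}

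Second, (v) gives explicit conditions between these extremes. Consider a $T$-data set, and let $C$ be the set of positions $r\in\{1,\dots,L\}$ at which $i_r$ is committed, with $\lambda_{L+1}=\lambda_1$ on a cycle. If a fraction $\theta$ of each transfer arrives, the inequality in (v) says
\[
\sum_r\lambda_rb_r\ge0,\qquad \theta\lambda_r\le\lambda_{r+1}\ \text{ and }\ \theta\lambda_{r+1}\le\lambda_r\quad(r\in C).
\]
This is path consistency at $\theta=0$ and path monotonicity at $\theta=1$. Under a cap $c$, it says $\sum_r\lambda_rb_r\ge c\sum_{r\in C}|\lambda_{r+1}-\lambda_r|$.

Third, call a settlement set \emph{piecewise linear} if $T^\circ$ can be taken to be a finite union of rational polyhedra. For such sets, settlement consistency of a given split can be checked in polynomial time, although there are exponentially many paths (Proposition~\ref{prop:check}).

\subsection{Complexity of the Test}

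To test a data set, one must also search for the split. In computational statements, the input consists of rational numbers written in binary, and $|\gD|$ is its length.

\begin{thm}\label{thm:dich}
Fix a settlement set $T$ such that the polyhedra in $T^\circ$ are rational.
\begin{itemize}
\item[(a)] If $T$ is Coasean, rationalizability of $T$-data sets can be decided in polynomial time. The infimum and supremum of a rational linear function on $X(\gD)$ can also be computed in polynomial time.
\item[(b)] If $T$ is not Coasean, rationalizability of $T$-data sets is NP-hard, even when $k=K=1$. It is NP-complete if $T$ is also piecewise linear.
\item[(c)] If $T$ is not Coasean and $\delta\in(0,1)$ is fixed, the following problem is NP-hard. The input is a rationalizable $T$-data set with $k=2$ and $K=1$, and one of its non-committed couples. The task is to distinguish the case in which the husband's share of the first good takes every value in $[0,1]$ on $X(\gD)$ from the case in which it is always below $\delta$.
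\end{itemize}
\end{thm}

Every finite cap and every $\theta<1$ therefore make the test NP-hard. The reason is geometric. Roughly, stability requires the amounts needed by the two new households of a divorcing couple to lie outside $T$. The complement of a settlement set is convex only in the Coasean case. In every other case the analyst must choose between separate explanations of why the couple stays together.

For the model without transfers we can say more. The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

\begin{thm}\label{thm:pc}
Let $T=-\R^2_+$, so that rationalizability of a $T$-data set is path consistency, and let $n_c$ be the number of committed couples.
\begin{itemize}
\item[(a)] Path consistency can be decided in time $2^{O(n_c\log n_c)}|\gD|^{O(1)}$.
\item[(b)] It is NP-complete, and under ETH it cannot be decided in time $2^{o(n_c\log n_c)}|\gD|^{O(1)}$. Both claims hold even if all couples are committed, $k=K=1$, and all prices equal one.
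\end{itemize}
\end{thm}

\noindent
Unless $\mathrm P=\mathrm{NP}$, the mixed integer program of Freer and Surana thus cannot be replaced by a linear program constructed in polynomial time.

\subsection{Empirical Content}

\paragraph{Rationalizability.}
The hard instances use incomes that depend on the match. Applications often impute common prices and additive incomes. \citet[Corollary 1]{fs} show that there are then no blocking cycles. Apart from ties, committed couples in fact drop out of the test altogether, whatever their settlement set.

\begin{cor}\label{cor:add}
Consider a $T$-data set in which all households face the same prices and $y_{ij}=y^m_i+y^w_j$, with $y^m_0=y^w_0=0$. Then $x\in X(\gD)$ if $a_{ij}>0$ for all distinct non-committed $i,j\in V$, and only if $a_{ij}\ge0$ for all such $i,j$.
\end{cor}

\paragraph{Identifiability.}
\citet[Corollary 2]{fs} show that, with frictionless transfers, the splits of committed couples are unrestricted when private goods have the same prices in all households. This property characterizes the Coasean sets, and so does convexity of the identified set.

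\begin{cor}\label{cor:id}
For a settlement set $T$, the following are equivalent.
\begin{itemize}
\item[(i)] $T$ is Coasean.
\item[(ii)] $X(\gD)$ is convex for every $T$-data set.
\item[(iii)] In every $T$-data set with common prices for private goods, membership of $x$ in $X(\gD)$ does not depend on the splits of the committed couples.
\end{itemize}
\end{cor}

\section{Conclusion}\label{sec:concl}

Path consistency and path monotonicity are two instances of a single condition, which also covers capped, taxed and one-way transfers and one-sided consent. Within the class of Theorem~\ref{thm:dich}, the test is polynomial for Coasean settlement sets and NP-hard for all others. The same frictions can make the identified set nonconvex, and they can restrict the consumption of committed couples without any price variation. We have not studied how large these effects are in survey data.

\appendix

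\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:char}}

For a permissible path $\rho$, let
\[
W_\rho=\{w\in\R^L: w\le\tau\text{ for some plan}\}.
\]
This set is a finite union of sums of a compact set and a polyhedron, so it is closed. Since losses are nonnegative, $\sum_rw_r$ is bounded above on it. The implication (ii)$\Rightarrow$(i) is immediate.

\medskip\noindent{\bf (i)$\Rightarrow$(iii).}
Suppose that a path is revealed blocking. Its edges are the households of a permissible coalition. Use the payments of the plan, raising any payment at vertex $0$ to zero. Each household $(i,j)$ can afford the private bundles $x_i$ and $q_j-x_j$ together with $Q_i\vee Q_j$, so nobody is worse off. On a mixed edge, one member gets strictly more of some public good. On an edge with positive slack, the remaining money buys more of a private good. The coalition therefore blocks for all strictly increasing utilities.

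\medskip\noindent{\bf (iii)$\Rightarrow$(iv).}
Let $0<\varepsilon<1$. In each household with two members and for each public good, assign the fraction $1-\varepsilon$ of the price to the member who now consumes more of it, breaking ties arbitrarily. Assign the rest to the other member. Then $b_{ij}=a_{ij}$ on edges that are not mixed, and $b_{ij}\to a_{ij}$ as $\varepsilon\to0$ on mixed edges.

A path without a mixed edge satisfies (iv) directly by (iii). If a permissible path has a mixed edge, (iii) gives $(a_r)\notin W_\rho$. As $W_\rho$ is closed, $(b_r)\notin W_\rho$ for small $\varepsilon$. There are finitely many paths, so one $\varepsilon$ works for all of them.

\medskip\noindent{\bf (iv)$\Rightarrow$(ii).}
We use the utilities of \citet{fs}, who follow \citet{cddv} and \citet{browning}. Give each intact couple the Lindahl prices $P_{ii}/2$, so that $b_{ii}=0$. Choose $0<o<O$ such that all market and Lindahl prices lie in $[o,O]$, and let $v(t)=\min\{ot,Ot\}$. An individual whose present bundle of private and public goods is $\bar c$ gets the utility $u(c)=\sum_hv(c_h-\bar c_h)$. It is continuous, concave and strictly increasing, and $u(\bar c)=0$.

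We have $v(t)\le\pi t$ for all $\pi\in[o,O]$. Hence, at any bundle that household $(i,j)$ can afford with net payment $\tau$, the utilities of its members sum to at most $\tau-b_{ij}$. In a blocking coalition, every household therefore has $\tau\ge b_{ij}$, and one has $\tau>b_{ij}$. That household is not an intact couple.

Discard the intact couples. Each vertex other than $0$ now has at most one incoming and one outgoing edge, so the households decompose into cycles and paths. Each path starts at $0$ or at a couple whose wife is not a member, and ends at $0$ or at a couple whose husband is not a member. The coalition's payments give a plan for each component. The component with the strict inequality contradicts (iv).

\medskip\noindent{\bf (iv)$\Leftrightarrow$(v).}
Clearly (v) implies (iv). The converse is the usual argument for efficient points of a polyhedron \citep[cf.][]{isermann}. Fix a permissible path and let $b=(b_r)$. The set $W_\rho$ is now a polyhedron.

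If $b\notin W_\rho$, some $\lambda$ satisfies $\lambda\cdot b>\sup_{W_\rho}\lambda\cdot w$, and $\lambda\ge0$ by free disposal. Adding a small positive multiple of $\mathbf 1$ to $\lambda$ preserves the inequality. If $b\in W_\rho$, then by (iv) it maximizes $\mathbf1\cdot w$ on $\{w\in W_\rho:w\ge b\}$. By linear programming duality, there is $\nu\ge0$ such that $b$ maximizes $(\mathbf1+\nu)\cdot w$ on $W_\rho$. Take $\lambda=\mathbf1+\nu$. \qed

\subsection{Proof of Theorem \ref{thm:dich}}

We need two lemmas. The first describes the geometry of settlement sets.

\begin{lemma}\label{lem:geo}
Let $T$ be a settlement set.
\begin{itemize}
\item[(a)] Either $\{s\in T:\ell(s)\le\kappa+\varepsilon\}$ is bounded for some $\varepsilon>0$, or a polyhedron in $T^\circ$ contains a ray on which $\ell=\kappa$.
\item[(b)] If $T$ is not Coasean and $0<\delta<1/2$, there are rational points $A,B\notin T$ with $A^m>B^m$ and $A^w<B^w$ such that $(1-z)A+zB\in\Int T$ for all $z\in[\delta,1-\delta]$.
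\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose there is no such ray. The loss attains a minimum on each polyhedron $H$ in $T^\circ$. If this minimum exceeds $\kappa$, then $H\cap\{\ell\le\kappa+\varepsilon\}$ is empty for small $\varepsilon$. Otherwise $H\cap\{\ell\le\kappa\}$ is nonempty and bounded. The set $H\cap\{\ell\le\kappa+\varepsilon\}$ has the same recession cone, so it is bounded too. The compact pieces are bounded. Finally, a point of $T$ with loss at most $\kappa+\varepsilon$ arises from a point of $T^\circ$ with no greater loss by discarding at most $\varepsilon$.

(b) The set $T$ is a proper closed subset of $\{\ell\ge\kappa\}$, so there is $B_0\notin T$ with $\ell(B_0)>\kappa$. Subtracting a small positive vector from a settlement of loss $\kappa$ gives $C\in\Int T$ with $\ell(C)<\ell(B_0)$. On the ray from $B_0$ through $C$, the loss is eventually negative. Hence $C$ lies in a bounded open segment of this ray that is contained in $\Int T$ and has endpoints $A_1,B_1\notin\Int T$.

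By free disposal, a point that is strictly larger in both coordinates than a point outside $\Int T$ is outside $T$. Choose rational $A\gg A_1$ and $B\gg B_1$. By compactness, the required middle part of $[A,B]$ lies in $\Int T$ if $A$ and $B$ are close enough to $A_1$ and $B_1$. Neither $A\le B$ nor $B\le A$ holds, since the whole segment would then be outside $T$. Exchange their names if necessary.
\end{proof}

The second lemma lets us prescribe the weights of some edges, called \emph{live}, and ignore all the others.

\begin{lemma}\label{lem:real}
Specify which couples are committed, the bundles $q_i$, and a set of live edges with prices $p_{ij}\gg0$ and constants $c_{ij}$. There is a $T$-data set with $K=1$ and no mixed edges in which
\[
a_{ij}=p_{ij}(x_i-x_j)+c_{ij}
\]
on live edges, and in which revealed blocking paths use only live edges. All unspecified prices equal one. For rational input, the construction takes polynomial time.
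\end{lemma}

\begin{proof}
Let $M$ bound the absolute values of the prescribed weights over all splits, and let $\Lambda=(n+1)M+2$. Give every couple $Q_i=\Lambda$, and let $y_{ii}$ be its expenditure. On live edges set $y_{ij}=p_{ij}q_j+\Lambda-c_{ij}$. This is positive because $|c_{ij}|\le M$, and it gives the required weight. On other edges set $y_{ij}=1$, so that $a_{ij}\ge\Lambda-1$.

A path has at most $n+1$ edges, so its total weight is positive if one of them is not live. In a $T$-data set, the net payments of a plan sum to at most zero. Such a path is therefore not revealed blocking.
\end{proof}

\paragraph{Part (a).}
A Coasean set falls under the second alternative of Lemma~\ref{lem:geo}(a). Under that alternative $\kappa$ is the minimum of $\ell$ on a rational polyhedron, so it is rational. Proposition~\ref{prop:lp} describes $X(\gD)$ as the projection of a linear system of polynomial size. Its only strict inequalities say that Lindahl prices are positive. Feasibility is decided by maximizing a common lower bound on these prices. If the system is feasible, making the inequalities weak gives its closure, and linear programming gives the bounds.

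\paragraph{Part (c).}
We may assume $\delta\le1/4$. We reduce from Set Splitting, which is NP-complete \citep{lovasz}. An instance is a list of three-element subsets of a finite set $U$. The question is whether $U$ can be colored with two colors so that no listed set is monochromatic.

\medskip\noindent{\bf Step 1: a Boolean system.}
Take a variable $\top$ and two variables $u,\bar u$ for each $u\in U$. Write $z_h$ for the value of variable $h$, and put $z_0=0$. Form the triples $(u,\bar u,0)$ and $(u,\bar u,\top)$ for each $u$, and one triple $(u,v,\bar w)$ for each listed set $\{u,v,w\}$. A \emph{solution} is a $0$--$1$ assignment with $z_{h_3}\in\{z_{h_1},z_{h_2}\}$ for every triple $(h_1,h_2,h_3)$. For $0$--$1$ values this is equivalent to
\begin{equation}\label{eq:between}
\bigl|z_{h_3}-\tfrac12(z_{h_1}+z_{h_2})\bigr|\le\tfrac12.
\end{equation}
The zero assignment is a solution. If $z_\top=1$, the first two kinds of triples say that $z_{\bar u}=1-z_u$. The third kind then says that $z_u,z_v,z_w$ are not all equal. So a solution with $z_\top=1$ exists exactly when the instance can be split.

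\medskip\noindent{\bf Step 2: the market.}
We apply Lemma~\ref{lem:real} to the following couples and live edges.

\emph{Variables.} Each variable $h$ is a non-committed couple with $q_h=(1,0)$ and $x_h=(z_h,0)$. So is an additional couple $*$, which is the couple named in the statement. The edge $(\top,*)$ is live with weight $z_\top-z_*$.

\emph{Guards.} Each variable $h$ has a committed couple $h^+$ with no private consumption. The two edges between them are live, with
\[
(a_{h^+h},a_{hh^+})=(1-z_h)A+z_hB,
\]
where $A,B$ come from Lemma~\ref{lem:geo}(b). These weights use the positive prices $A^m-B^m$ and $B^w-A^w$. The cycle $(h,h^+,h)$ is revealed blocking if this point is in $\Int T$, and it is not if the point is outside $T$. The guard thus excludes $z_h\in[\delta,1-\delta]$ and allows $z_h\in\{0,1\}$.

\emph{Links.} Each triple has a non-committed couple $g$ with $q_g=(3,3)$. Write $x_g=(1+\alpha,1+\beta)$. Let $(\nu_h,\zeta_h)$ equal $(1,0)$, $(3,0)$ and $(2,\frac12)$ for $h=h_1,h_2,h_3$, respectively. Both edges between $g$ and $h$ are live, with prices $(1,\nu_h)$ and weights
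\[
a_{hg}=\zeta_h+(z_h-\alpha-\nu_h\beta),\qquad a_{gh}=\zeta_h-(z_h-\alpha-\nu_h\beta).
\]
None of these six edges is revealed blocking on its own exactly when
\begin{equation}\label{eq:link}
|z_h-\alpha-\nu_h\beta|\le\zeta_h\qquad(h=h_1,h_2,h_3).
\end{equation}
The first two conditions give $\alpha+2\beta=(z_{h_1}+z_{h_2})/2$, so \eqref{eq:link} implies \eqref{eq:between}. Conversely, if \eqref{eq:between} holds, then $\alpha=(3z_{h_1}-z_{h_2})/2$ and $\beta=(z_{h_2}-z_{h_1})/2$ satisfy \eqref{eq:link}. Both lie in the admissible range $[-1,2]$.

\medskip\noindent{\bf Step 3: the identified set.}
Let $x\in X(\gD)$. By Theorem~\ref{thm:char}, every variable is at distance less than $\delta$ from $0$ or $1$, and \eqref{eq:between} holds for every triple. Rounding gives a solution, because a violated triple would make the left side of \eqref{eq:between} exceed $1-2\delta\ge1/2$. Also $z_*\le z_\top$.

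Conversely, take a solution, any $z_*\in[0,z_\top]$, and the values of $\alpha,\beta$ given above. Suppose that some path is revealed blocking. Raise the payments at its non-committed vertices to zero and cut it at these vertices. One of the pieces is revealed blocking. No live edge joins two committed couples, so this piece is a single edge between non-committed vertices or has two edges with a committed couple in the middle. Step 2 excludes all such pieces. Hence the split is in $X(\gD)$.

The zero solution shows that $\gD$ is rationalizable. If the instance can be split, $z_*$ takes every value in $[0,1]$. If it cannot, $z_*\le z_\top<\delta$ throughout $X(\gD)$. This proves (c).

\paragraph{Part (b).}
Membership in NP is part of Proposition~\ref{prop:check}. For hardness with one private good, we follow the two alternatives of Lemma~\ref{lem:geo}(a).

\medskip\noindent{\bf Case 1: $T$ contains a ray of loss $\kappa$, as in Lemma~\ref{lem:geo}(a).}
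Then $\kappa$ is rational, and there is a rational point $\bar s$ of loss $\kappa$ with $\bar s+(t,-t)\in T$ for all $|t|\le3$. Use the market of part (c) without the second good, and replace each link by a \emph{committed} couple $g$ with $q_g=3$ and $x_g=1+\alpha$. The edges between $g$ and $h$ now have price $1/\nu_h$ and weights
\[
a_{hg}=\bar s^w+\frac{z_h-\alpha+\zeta_h}{\nu_h},\qquad a_{gh}=\bar s^m-\frac{z_h-\alpha-\zeta_h}{\nu_h}.
\]
Let $h,h'$ be members of the triple, possibly equal. The path $(h,g,h')$ is revealed blocking exactly when $a_{hg}+a_{gh'}<-\kappa$. This inequality is necessary because every loss is at least $\kappa$. It is sufficient because $|a_{gh'}-\bar s^m|\le3$, so that $(a_{gh'},-\kappa-a_{gh'})\in T$. None of these paths is revealed blocking, then, exactly when
\[
\max_{h'}\frac{z_{h'}-\alpha-\zeta_{h'}}{\nu_{h'}}\le\min_h\frac{z_h-\alpha+\zeta_h}{\nu_h}.
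\]
This says that \eqref{eq:link} holds for some real $\beta$. Step 3 now applies as before. Add the live edge $(\top,0)$ with weight $z_\top-1$, which imposes $z_\top=1$. The resulting data set is rationalizable exactly when the instance can be split.

\medskip\noindent{\bf Case 2: the settlements of loss at most $\kappa+\varepsilon$ lie in a square $[-R,R]^2$.}
Choose a rational $\gamma$ such that $\eta=\gamma-\kappa$ lies in $(0,\varepsilon/2]$, and an integer $D>2R+\eta+\gamma$. \citet{wz} prove that, for every sufficiently large fixed $J$, it is NP-hard to distinguish $J$-colorable graphs from graphs that cannot be colored with $\binom{J}{\lfloor J/2\rfloor}-1$ colors. Fix $J$ so large that the latter number is at least $DJ/\eta+1$.

Given a graph, create a committed couple with $q_i=DJ$ for each vertex. For adjacent $i,j$, make both directed edges live with unit prices and $a_{ij}=x_i-x_j-\gamma$. Only cycles of live edges can be revealed blocking.

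Suppose that $x\in X(\gD)$. If adjacent $i,j$ had $|x_i-x_j|\le\eta$, let both couples use the same settlement of loss $\kappa$. The slacks on $(i,j,i)$ would be $\eta\pm(x_i-x_j)$. They are nonnegative and have positive sum, a contradiction. So $\lfloor x_i/\eta\rfloor$ is a proper coloring with at most $DJ/\eta+1$ colors.

Conversely, take a proper coloring with colors $1,\dots,J$, and let $x_i$ be $D$ times the color of $i$. Suppose that a cycle of $L$ live edges has a plan with slacks $e_r\ge0$. Let $\ell_r\ge\kappa$ be the loss at $i_r$, with $\ell_0=\ell_L$. The weights sum to $-L\gamma$ and the net payments to $-\sum_{r=1}^L\ell_r$. Therefore
\[
\sum_{r=1}^L\Bigl(e_r+\tfrac12(\ell_{r-1}-\kappa)+\tfrac12(\ell_r-\kappa)\Bigr)=L\eta.
\]
Some summand is at most $\eta$. For that edge, $e_r\le\eta$ and both losses are at most $\kappa+\varepsilon$, so $|\tau_r|\le2R$. Hence
\[
|x_{i_{r-1}}-x_{i_r}|=|\tau_r-e_r+\gamma|\le2R+\eta+\gamma<D.
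\]
This is impossible for a proper coloring, so $x\in X(\gD)$. A rationalizability test thus distinguishes the two classes of graphs. \qed

\subsection{Proof of Theorem \ref{thm:pc}}

\paragraph{Part (a).}
We claim that weights $b$ satisfy condition (iv) of Theorem~\ref{thm:char} exactly when there is a ranking $h:V\to\{0,\dots,n_c\}$, constant on the non-committed vertices, such that for all $i\ne j$
\begin{equation}\label{eq:rank}
b_{ij}>0\ \text{ if }h(i)>h(j),\qquad b_{ij}\ge0\ \text{ if }h(i)=h(j).
\end{equation}
The ranks play the role of the auxiliary numbers in \citet[Appendix B]{fs}.

Under \eqref{eq:rank}, the rank cannot fall along a nonpositive edge and must rise along a negative one. A permissible path has the same rank at both ends, so (iv) holds. Conversely, merge all non-committed vertices, keep the nonpositive edges, and rank the strongly connected components in topological order. Then $b_{ij}>0$ whenever $h(i)>h(j)$. A negative edge inside a component would lie on a simple cycle of the merged graph, possibly a loop. Undoing the merger would give a permissible path that violates (iv). This proves the claim.

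There are at most $(n_c+1)^{n_c+1}$ rankings. For each of them, \eqref{eq:rank} and the constraints on the split and the Lindahl prices form a system of weak and strict linear inequalities. Its feasibility can be decided in polynomial time.

\paragraph{Part (b).}
The ranking is a certificate, so the problem is in NP. For the lower bounds we use Channel Assignment. An instance is a graph on $n$ vertices, positive integer edge weights $w_{ij}=w_{ji}$, and an integer $S\ge0$. The question is whether there are $f_i\in\{0,\dots,S\}$ with $|f_i-f_j|\ge w_{ij}$ on every edge. The problem contains graph coloring, so it is NP-hard. \citet{socala} proves that, under ETH, it cannot be solved in time $2^{o(n\log n)}$ times a polynomial in the bit size of the instance.

Use Lemma~\ref{lem:real} to create $n$ committed couples with $q_i=S$. For adjacent $i,j$, make both directed edges live with unit prices and
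\[
a_{ij}=x_i-x_j-w_{ij}+1/n.
\]
Given a valid assignment $f$, set $x=f$. On a live edge with $x_i\ge x_j$ we have $x_i-x_j\ge w_{ij}$, so $a_{ij}>0$. Every cycle of live edges has such an edge. Hence $x\in X(\gD)$.

Conversely, let $x\in X(\gD)$ and assume $n\ge2$. For adjacent $i,j$, the weights on the cycle $(i,j,i)$ have negative sum, so one of them must be positive. Thus $|x_i-x_j|>w_{ij}-1/n$. Sort the couples by $x_i$, let $\pi(i)\in\{0,\dots,n-1\}$ be the position of $i$, and put $x'_i=x_i+\pi(i)/n$. Then $0\le x'_i<S+1$, and $|x'_i-x'_j|>w_{ij}$ on every edge. Since $w_{ij}$ is an integer, $f_i=\lfloor x'_i\rfloor$ is a valid assignment.

The reduction takes polynomial time and has $n_c=n$. Both lower bounds follow. \qed

\subsection{Proof of Corollary \ref{cor:add}}

A negative edge between non-committed vertices is revealed blocking, which gives necessity. For sufficiency, let $(p,P)$ be the common prices. Put $\xi_i=px_i-y^m_i$ and $d_{ij}=P(Q_i-Q_j)^+$. The budget identity of couple $j$, which is trivial for $j=0$, gives
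\[
a_{ij}=\xi_i-\xi_j+d_{ij}.
\]
The numbers $d_{ij}$ are nonnegative and satisfy the triangle inequality.

A revealed blocking path has total weight at most zero. If it has distinct ends $i,j$, these are non-committed, and its total weight is at least $a_{ij}>0$. If it is a cycle, its total weight is the sum of the $d_{ij}$ along it, so all of these vanish. Public consumption is then constant along the cycle and all slacks are zero. Both cases give a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:id}}

Suppose that $T$ is Coasean. Proposition~\ref{prop:lp} gives (ii). For (iii), let $p$ be the common price vector and change the split of a committed couple $i$ by $\Delta$. Every $b_{ij}$ rises by $p\Delta$ and every $b_{ji}$ falls by $p\Delta$. Adding $p\Delta$ to $t^m_i$ and subtracting it from $t^w_i$ preserves \eqref{eq:lp}.

Suppose that $T$ is not Coasean. Take one committed couple and one private good, and make the edges $(1,0)$ and $(0,1)$ live. A split is in $X(\gD)$ if $(a_{10},a_{01})\notin T$, and it is not if this point is in $\Int T$. With $q_1=1$ and $(a_{10},a_{01})=x_1A+(1-x_1)B$, Lemma~\ref{lem:geo}(b) shows that $X(\gD)$ contains $0$ and $1$ but not $1/2$. So (ii) fails.

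Next take $B_0\notin T$ with $\ell(B_0)>\kappa$. Subtracting a suitable positive vector from a settlement of loss $\kappa$ gives $C\in\Int T$ with $\ell(C)=\ell(B_0)$. The segment between $B_0$ and $C$ has slope $-1$. With unit prices and $q_1=|B_0^m-C^m|$, we can let $(a_{10},a_{01})$ traverse it as $x_1$ runs over $[0,q_1]$. Exactly one of the two extreme splits is in $X(\gD)$, so (iii) fails. \qed

\section{Practical Implementation}\label{app:impl}

\subsection{Coasean Settlement Sets}

The following extends the linear program of \citet{fs} to fees and exit payments. Let $\kappa_i$ be the minimum loss on $T_i$.

\begin{prop}\label{prop:lp}
Suppose that every couple is non-committed or has a Coasean settlement set. Then $x\in X(\gD)$ if and only if there are Lindahl prices and real numbers $t^m_i,t^w_i$ such that, for all distinct $i,j\in V$,
\begin{equation}\label{eq:lp}
t^m_i+t^w_i\ge-\kappa_i,\qquad t^m_i\ge\mu_i,\qquad t^w_i\ge\omega_i,\qquad b_{ij}\ge t^m_i+t^w_j.
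\end{equation}
\end{prop}

\begin{proof}
{\bf Necessity.} Fix Lindahl prices as in Theorem~\ref{thm:char}(iv). Form a graph with nodes $m_i,w_i$ for $i\in V$ and an origin $o$. It has arcs $m_i\to w_j$ of length $b_{ij}$ for $i\ne j$, and arcs $w_i\to m_i$ of length $\kappa_i$ for couples with a Coasean set. It also has arcs $o\to m_i$ and $w_i\to o$ of lengths $-\mu_i$ and $-\omega_i$, whenever these are finite.

A simple cycle of negative length would give a path with a plan such that $\sum_r\tau_r>\sum_rb_r$ and all interior couples have Coasean sets. (If the cycle passes through $o$ and the path has equal ends $i$, the plan uses $(\mu_i,\omega_i)\in T_i$.) The interior couples can move money so that $\tau_r=b_r$ for $r<L$. Then $\tau_L>b_L$, contrary to (iv).

So there is no negative cycle, and there is a potential $\phi$ with $\phi(o)=0$ whose increase along each arc is at most the arc's length. Set $t^m_i=-\phi(m_i)$ and $t^w_i=\phi(w_i)$. This gives \eqref{eq:lp}. At a non-committed vertex, the first inequality follows from the second and third.

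{\bf Sufficiency.} Summing \eqref{eq:lp} along a path gives $\sum_rb_r\ge\sum_r\tau_r$ for every plan. Hence (iv) holds.
\end{proof}

\subsection{Piecewise Linear Settlement Sets}

\begin{prop}\label{prop:check}
Suppose that all settlement sets are piecewise linear, and are fixed or given by the inequalities of their polyhedra. Settlement consistency of a rational split can be decided in polynomial time, and rationalizability is in NP.
\end{prop}

\begin{proof}
We use the standard polynomial bounds on the bit size of solutions, optimal values, vertices and extreme rays of rational linear systems \citep[Chapter 10]{schrijver}.

\medskip\noindent{\bf Step 1: walks.}
A \emph{walk} is like a path, except that vertices may repeat and each visit has its own settlement. An open walk begins and ends with exit payments, and a closed walk has a settlement at every visit. We claim that a shortest revealed blocking walk yields a revealed blocking path.

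Suppose that visits $r<r'$ are to the same vertex and both specify a payment to the husband. Form an inner closed walk from the edges between them, using the settlement of visit $r'$ at the junction. Form an outer walk from the remaining edges, using the payments of visit $r$ at the junction. The only effect on net payments is to exchange $s^m_r$ and $s^m_{r'}$. If these differ, the walk that now receives the larger one is revealed blocking. If they are equal, all slacks are unchanged, and one of the two walks contains an edge that is mixed or has positive slack. Either way we get a shorter revealed blocking walk.

If $r'$ is the last visit of an open walk and $r$ is interior, the symmetric argument applies to the wife's payments. The only remaining repetition is between the two ends $i$ of an open walk. That walk is a cycle with the settlement $(\mu_i,\omega_i)\in T_i$.

\medskip\noindent{\bf Step 2: starting values for cycles.}
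Let $F_i(\beta)=\max\{s^m:(s^m,\beta)\in T_i\}$, with value $-\infty$ if the set is empty. This function is nonincreasing and upper semicontinuous. We can compute in polynomial time a finite set $\Sigma_i$ such that $F_i$ is affine or $-\infty$ on each interval of its complement.

Once a path and a polyhedron for each settlement are fixed, being revealed blocking is a linear system with at most one strict inequality. So we can compute a number $\Omega$ of polynomial bit size such that each revealed blocking cycle has a suitable plan with all payments in $[-\Omega,\Omega]$. Add $\pm\Omega$ to every $\Sigma_i$.

Let $\beta_r$ be the wives' payments in such a plan, indexed cyclically, and raise the husbands' payments to $F_{i_r}(\beta_r)$. If no $\beta_r$ lies in $\Sigma_{i_r}$, the $L$ slacks $F_{i_{r-1}}(\beta_{r-1})+\beta_r-a_r$ are affine on the open box bounded by the neighboring breakpoints. Their linear part is a square matrix $G$. There is $d\ne0$ with $Gd\ge0$: take a kernel vector if $G$ is singular, and $G^{-1}\mathbf1$ otherwise. Move $\beta$ along $d$ until it reaches the boundary of the box. No slack falls, by upper semicontinuity. After rotating the cycle, we may therefore assume $\beta_0\in\Sigma_{i_0}$.

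\medskip\noindent{\bf Step 3: dynamic programming.}
Fix a path, its polyhedra and, for a cycle, a value $\beta_0\in\Sigma_{i_0}$. The largest slack on a given edge, subject to all slacks being nonnegative, is the value of a linear program of polynomial size. If it is positive, it is at least a common $\varepsilon>0$ of polynomial bit size, which we can compute in advance.

We run a Bellman--Ford recursion from every start. A start is a vertex $i$ whose husband carries either a finite $\mu_i$ or a finite $F_i(\beta_0)$ with $\beta_0\in\Sigma_i$. If the husband carries $s$, traversing $(i,j)$ requires the payment $\beta=a_{ij}-s$ to the wife, and the next husband carries $F_j(\beta)$. A flag is raised when an edge is mixed, or when we choose to require $\beta=a_{ij}+\varepsilon-s$ instead. For each vertex, number of edges and flag value, keep the largest amount carried. Larger amounts are always at least as good, because $F_j$ is nonincreasing.

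Report a violation if a walk of at most $n+1$ edges can end with the flag raised. From a start $\mu_i$, the last edge must require at most $\omega_j$ at its final vertex $j$. From a start $(i,\beta_0)$, it must return to $i$ and require at most $\beta_0$. Every report gives a revealed blocking walk, and hence a path by Step 1. Every revealed blocking path produces a report, by Step 2 and the choice of $\varepsilon$. Each number arises from at most $n+1$ affine maps with coefficients of polynomial size, so the running time is polynomial.

\medskip\noindent{\bf Step 4: membership in NP.}
For a fixed path and fixed polyhedra, the splits at which the path is revealed blocking form the projection of a linear system in the split and the plan. By Farkas' lemma, this projection is described by weak and strict inequalities, each of polynomial bit size. Thus $X(\gD)$ is a union of relatively open cells of an arrangement of such hyperplanes inside the box of splits. The closure of a nonempty cell has vertices of polynomial size. The average of a maximal affinely independent set of them, which has at most $nk+1$ members, lies in the cell. This average is a certificate of polynomial size, and Step 3 verifies it.
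\end{proof}

\begin{thebibliography}{99}

\bibitem[Becker(1973)]{becker}
Becker, G. S. (1973). A theory of marriage: Part I. \emph{Journal of Political Economy}, 81, 813--846.

\bibitem[Browning et~al.(2021)]{browning}
Browning, M., L. Cherchye, T. Demuynck, B. De Rock, and F. Vermeulen (2021). Stable marriage, household consumption and unobserved match quality. KU Leuven Discussion Paper 21.10.

\bibitem[Cherchye et~al.(2017a)]{cddv}
Cherchye, L., T. Demuynck, B. De Rock, and F. Vermeulen (2017a). Household consumption when the marriage is stable. \emph{American Economic Review}, 107, 1507--1534.

\bibitem[Cherchye et~al.(2017b)]{cddvb}
Cherchye, L., T. Demuynck, B. De Rock, and F. Vermeulen (2017b). Stable marriage with and without transferable utility: Nonparametric testable implications. KU Leuven Discussion Paper 17.09.

\bibitem[Cherchye et~al.(2020)]{cdsv}
Cherchye, L., B. De Rock, K. Surana, and F. Vermeulen (2020). Marital matching, economies of scale, and intrahousehold allocations. \emph{Review of Economics and Statistics}, 102, 823--837.

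\bibitem[Freer and Surana(2023)]{fschildren}
Freer, M. and K. Surana (2023). Stable marriage, children, and intrahousehold allocations. arXiv:2302.08541.

\bibitem[Freer and Surana(2025)]{fs}
Freer, M. and K. Surana (2025). Marital stability with committed couples: A revealed preference analysis. \emph{Games and Economic Behavior}. arXiv:2110.10781.

\bibitem[Galichon et~al.(2019)]{gkw}
Galichon, A., S. D. Kominers, and S. Weber (2019). Costly concessions: An empirical framework for matching with imperfectly transferable utility. \emph{Journal of Political Economy}, 127, 2875--2925.

\bibitem[Isermann(1974)]{isermann}
Isermann, H. (1974). Proper efficiency and the linear vector maximum problem. \emph{Operations Research}, 22, 189--191.

\bibitem[Kalyanaraman and Umans(2008)]{ku}
Kalyanaraman, S. and C. Umans (2008). The complexity of rationalizing matchings. In \emph{Proceedings of ISAAC 2008}.

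\bibitem[Lov\'asz(1973)]{lovasz}
Lov\'asz, L. (1973). Coverings and colorings of hypergraphs. In \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12.

\bibitem[Schrijver(1986)]{schrijver}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Soca{\l}a(2016)]{socala}
Soca{\l}a, A. (2016). Tight lower bound for the channel assignment problem. \emph{ACM Transactions on Algorithms}, 12. arXiv:1407.7162, Corollary 12.

\bibitem[Talla~Nobibon et~al.(2016)]{nobibon}
Talla Nobibon, F., L. Cherchye, Y. Crama, T. Demuynck, B. De Rock, and F. C. R. Spieksma (2016). Revealed preference tests of collectively rational consumption behavior: Formulations and algorithms. \emph{Operations Research}, 64, 1197--1216.

\bibitem[Wolansky(2018)]{wolansky}
Wolansky, G. (2018). Happy family of stable marriages. arXiv:1805.06687.

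\bibitem[Wrochna and \v{Z}ivn\'y(2020)]{wz}
Wrochna, M. and S. \v{Z}ivn\'y (2020). Improved hardness for $H$-colourings of $G$-colourable graphs. In \emph{Proceedings of SODA 2020}. arXiv:1907.00872.

\end{thebibliography}

\end{document}
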